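\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,booktabs,graphicx}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\NN}{\mathcal{N\hspace{-2.5pt}N}}
\newcommand{\src}{\mathsf{o}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\vcd}{\operatorname{VCDim}}
\newcommand{\dist}{\operatorname{dist}}
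\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Deep Network Approximation on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal approximation error of ReLU networks for smooth functions when the connections are prescribed by an arbitrary directed acyclic graph. Let the graph have $W$ edges and $P$ input--output paths, where a path with $\ell$ edges is counted $2^\ell$ times. Place $\calO(1)$ neurons at each vertex, connect $\calO(1)$ copies of the graph in series, and restrict all parameters to $[-1,1]$. We prove that the best uniform error on the $s$-H\"older ball of $[0,1]^d$ has exact order $(W\log P)^{-s/d}$, with constants independent of the graph. Exact rates for densely connected, residual, and convolutional networks follow. For a single copy of the graph between two small blocks, with unrestricted parameters, we show that each edge contributes according to the number of paths that follow it. In that setting the upper and lower bounds differ by at most a power of the logarithm of the depth.
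\end{abstract}

\section{Introduction}

The approximation power of a neural network depends on how its neurons are connected. For fully connected networks with the rectified linear unit (ReLU), this dependence is now well understood. Lu, Shen, Yang, and Zhang \cite{LSYZ} argued that an error estimate should apply to whatever network the user has chosen, and proved such an estimate for smooth functions and arbitrary width and depth. They closed by proposing the same problem for other architectures, such as convolutional and residual networks. Networks in use also have long skip connections, bottlenecks, parallel branches, and pruned layers, none of which is described by width and depth. The underlying problem is to read the optimal approximation error off the wiring diagram. We solve this problem for bounded parameters, allowing constant factors in the size of the network as is customary for width and depth.

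\subsection{Main result}

By a \emph{graph} $G=(V,E)$ we mean a finite directed acyclic graph with at least one edge, no parallel edges, a unique source $\src$, and a unique sink $\snk$. A \emph{network on $G$ with $c$ channels} has a vector $h_v\in\R^c$ of neurons at each vertex and computes $\phi$ by
\[
h_\src=\sigma(A_\src x+b_\src),\qquad
h_v=\sigma\Big(\sum_{(u,v)\in E}A_{uv}h_u+b_v\Big)\quad(v\ne\src),\qquad
\phi(x)=A_{\rm out}h_\snk+b_{\rm out},
\]
where $\sigma(y)=\max\{0,y\}$ acts entrywise. The functions $\phi:\R^d\to\R$ so obtained form the class $\NN(G,c)$. Those obtained with all parameters in $[-1,1]$ form $\NN_1(G,c)$. The series connection $GH$ joins the sink of $G$ to the source of $H$ by a new edge, and $G^k$ consists of $k$ copies of $G$ in series. Taking $c,k=\calO(1)$ is the analogue for graphs of the phrase ``width $\calO(N)$ and depth $\calO(L)$''.

Let $W=|E|$ and let $D$ be the largest number of edges on a path. For $a\ge1$, put
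\[
P_a(v)=\sum_{\gamma\text{ a path from $v$ to }\snk}a^{|\gamma|}\qquad\text{and}\qquad P=P_2(\src),
\]
where $|\gamma|$ is the number of edges of $\gamma$ and $P_a(\snk)=1$. Let $\calH^s$ be the unit ball of the H\"older space of order $s>0$ on $[0,1]^d$, defined in Section~\ref{sec:notation}. The approximation error of a class $\scrF$ is
\[
\calE(\scrF)=\sup_{f\in\calH^s}\ \inf_{\phi\in\scrF}\|\phi-f\|_{L^\infty([0,1]^d)}.
\]
For integer $s$, all our results also hold for the unit ball of $C^s([0,1]^d)$. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
Given $s>0$ and $d\in\N^+$, there exist $c_0,k_0\in\N^+$ such that, for all $c\ge c_0$, $k\ge k_0$, and every graph $G$,
\begin{equation}\label{eq:main}
C^{-1}(W\log P)^{-s/d}\le \calE\big(\NN_1(G^k,c)\big)\le C\,(W\log P)^{-s/d}.
\end{equation}
For unrestricted parameters,
\begin{equation}\label{eq:mainfree}
\calE\big(\NN(G^k,c)\big)\ge C^{-1}(W\log P+WD\log D)^{-s/d}.
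\end{equation}
Here $C$ depends only on $s,d,c,k$.
\end{theorem}

Thus two numbers determine the order of the error, and both can be computed in one pass through the graph. By \eqref{eq:mainfree}, large parameters do not improve this order when $D\log D=\calO(\log P)$.

Repeating $G$ hides the position of an edge inside $G$. Our second theorem uses $G$ only once. Define
\[
\calC_a(G)=\sum_{(u,v)\in E}\log\big(2W P_a(v)\big),
\]
and let $S$ be the graph with one layer of $\lceil W^{1/3}\rceil$ vertices between its source and its sink. Passing from $G$ to $S^kGS^k$ adds only $\calO(1)$ layers and $\calO(W^{1/3})$ edges.

\begin{theorem}\label{thm:single}
Given $s>0$ and $d\in\N^+$, there exist $c_0,k_0\in\N^+$ such that, for all $c\ge c_0$, $k\ge k_0$, and every graph $G$,
\[
C^{-1}\,\calC_{2D}(G)^{-s/d}\le\calE\big(\NN(S^kGS^k,c)\big)\le C\,\calC_2(G)^{-s/d},
\]
where $C$ depends only on $s,d,c,k$.
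\end{theorem}

We always have $\calC_2(G)\le\calC_{2D}(G)\le\log(2D)\,\calC_2(G)$. Many common families of networks already contain the series connections of their members. For them, Theorem~\ref{thm:main} gives exact rates within the family.

\begin{corollary}\label{cor:families}
Given $s>0$ and $d\in\N^+$, there exist $c,k\in\N^+$ such that the following holds for all $N\ge1$ and $L\ge2$. With parameters in $[-1,1]$, each class below has error of exact order $\calC^{-s/d}$, with constants depending only on $s$ and $d$.
\begin{enumerate}[(i)]
\item Networks with $kL$ layers of width $cN$, each layer reading the preceding $\rho$ layers, where $1\le\rho\le L$. Here $\calC=\rho N^2L^2\log(2N)$.
\item Residual networks with $kL$ blocks, state dimension $cN$, and hidden width $cN'$, where $N'\ge N$. Here $\calC=NN'L^2\log(2N')$.
\item Convolutional networks with $kL$ layers, $cN$ channels, and kernel size $\kappa\ge2$, read at a suitable fixed position. Here $\calC=\kappa N^2L^2\log(\kappa N)$.
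\end{enumerate}
\end{corollary}

The models in (ii) and (iii) are written out in Section~\ref{sec:notation}.

\subsection{Contributions and related work}

The paper makes four contributions.
\begin{enumerate}[(i)]
\item \textbf{Upper bound}: We construct approximants on any prescribed graph. No assumption is made on layers, degrees, or expansion, and no logarithmic factor is lost.
\item \textbf{Bit extraction along paths}: We show that the part of a graph that follows a vertex $v$ can remove $\lfloor\log P_2(v)\rfloor$ leading digits from a stored number (Proposition~\ref{prop:frac}). The digits select one path to the sink. This works even when no two consecutive layers are densely connected.
\item \textbf{Lower bound}: For unrestricted parameters, we bound the Vapnik--Chervonenkis (VC) dimension by a sum of logarithms of weighted path counts (Theorem~\ref{thm:vc}). The estimate is precise enough to match the construction up to a constant for every graph of bounded depth.
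\item \textbf{Other architectures}: Corollary~\ref{cor:families} answers the question on residual and convolutional networks raised in \cite[Section~6]{LSYZ}, with the exact dependence on each size parameter.
\end{enumerate}

Earlier sharp results concern fully connected networks. Yarotsky \cite{Y18} found the rate $L^{-2s/d}$ at fixed width for $s\le1$. It was extended to all $s$ in \cite{YZ} and to Sobolev and Besov spaces in \cite{Siegel}. Joint estimates in width and depth were given in \cite{LSYZ,SYZ22,Yang}. For bounded parameters, Ou and B\"olcskei \cite{OB} obtained the exact order when $s=d=1$, and Nagler \cite{Nagler} obtained it for all $s$ and $d$. Nagler's theorem is the closest earlier result, and it is the case $\rho=1$ of Corollary~\ref{cor:families}(i). Upper bounds for particular convolutional and residual models appear in \cite{Zhou,OS}. Table~\ref{tab:related} gives a comparison.

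\begin{table}[ht]
\caption{Approximation errors for smooth functions. Sizes are given up to constant factors.}
\label{tab:related}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
paper & architecture & smoothness & parameters & error\\
\midrule
\cite{LSYZ} & width $N\log N$, depth $L\log L$ & $s\in\N^+$ & unrestricted & $(N^2L^2)^{-s/d}$\\
\cite{SYZ22} & width $N$, depth $L$ & $s\le1$ & unrestricted & $(N^2L^2\log N)^{-s/d}$\\
\cite{Yang} & width $N$, depth $L$ & $s>0$ & unrestricted & $(N^2L^2)^{-s/d}$\\
\cite{Nagler} & width $N$, depth $L$ & $s>0$ & bounded & $(N^2L^2\log N)^{-s/d}$\\
\midrule
Theorem~\ref{thm:main} & any graph, $\calO(1)$ copies & $s>0$ & bounded & $(W\log P)^{-s/d}$\\
Theorem~\ref{thm:single} & any graph, two small blocks & $s>0$ & unrestricted & $\calC_2(G)^{-s/d}$\\
\bottomrule
\end{tabular}}
\end{table}

For general graphs, Bartlett, Harvey, Liaw, and Mehrabian \cite{BHLM} proved the VC-dimension bound $\calO(WD\log W)$, and a refinement in which parameters near the input count more. They also used path counts to bound the number of linear pieces of a network. For degrees at most $\kappa$, Theorem~\ref{thm:vc} replaces $WD\log W$ by $WD\log(2\kappa D)+W\log W$.

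Several ingredients of our proofs are known. Bit extraction is due to \cite{BMM}, and extracting many bits per layer to \cite{BHLM}. Storing one number per edge between two complete layers is done in \cite{SYZ19}. Expansions that omit some digits in order to create margins appear in \cite{SS}; they and the rescaling of weights are used for bounded parameters in \cite{Nagler}. Taylor expansions on two scales are used in \cite{YZ}, and a table of local shapes in \cite{Y17}. Removing the exceptional region by a median comes from \cite{LSYZ}, and we use $\calO(d)$ copies as in \cite{Siegel,Nagler}. Lemma~\ref{lem:signs} adapts an argument of Warren \cite{Warren}.

\subsection{Discussion}

\subsubsection*{Edges and paths versus width and depth}

In the fully connected case, Theorem~\ref{thm:main} splits $N^2L^2\log N$ into $N^2L$ stored numbers with $L\log N$ readable digits each. Other graphs change the two factors separately.

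Suppose there are $L\ge2$ layers of $N$ vertices, pruned so that each vertex has $\kappa$ neighbors in each adjacent layer. Then $W\log P\asymp\kappa NL\big(L\log(2\kappa)+\log N\big)$, whichever edges are kept. In particular, an expander gives the same order of error as $N/\kappa$ separate networks of width $\kappa$ placed side by side.

At the other extreme, the complete acyclic graph on $U$ vertices has $W\asymp U^2$ and $P=2\cdot3^{U-2}$. So $\calO(U)$ neurons achieve the error $U^{-3s/d}$. Without skip connections, the exponent in terms of neurons is $2s/d$ for the networks in the first four rows of Table~\ref{tab:related}.

\subsubsection*{Position of the parameters}

For fully connected layers with $N_1,\dots,N_L$ vertices, and $N_0=N_{L+1}=1$,
\[
\calC_2(G)=\sum_{i=1}^{L+1}N_{i-1}N_i\Big(\log(2W)+\sum_{j=i+1}^{L+1}\log(2N_j)\Big).
\]
Theorem~\ref{thm:single} is therefore sharp for every width vector with $\min_{1\le i\le L}N_i\ge L^\alpha$, where $\alpha>0$ is fixed. The order of the layers can change the exponent. Two layers of $N$ vertices followed by a chain of $N$ vertices give the error $\calO(N^{-3s/d})$. The reversed graph has the same $W$, $D$, and $P$, but its error has exact order $(N^2\log N)^{-s/d}$.

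\subsubsection*{Scope of the theory}

Neither constant in Theorem~\ref{thm:main} can be set to $1$. Networks on a chain with $c\le d$ are not universal \cite{HS}. A network on one copy of a graph with a single middle layer of $n$ vertices has $\calO(n)$ linear pieces on a line. Its error for a quadratic is thus at least of order $n^{-2}$, however large $s$ is.

With unrestricted parameters, a factor of at most $(\log 2D)^{s/d}$ remains between our bounds, and we do not close it. This gap is open even for very deep fully connected networks \cite{BHLM,Nagler}. We also do not treat patterns of weight sharing other than convolution.

\medskip
\noindent\textbf{Organization}: Section~\ref{sec:approx} derives the main results from a construction (Theorem~\ref{thm:construct}) and a VC-dimension bound (Theorem~\ref{thm:vc}). Section~\ref{sec:construct} proves the former from three propositions, which are established in Section~\ref{sec:props}. Section~\ref{sec:vc} proves the latter, and Section~\ref{sec:conclusion} concludes.

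\section{Approximation of smooth functions on a graph}\label{sec:approx}

\subsection{Notation}\label{sec:notation}

\begin{itemize}
\item Constants in $\calO(\cdot)$, $\lesssim$, and $\asymp$ depend only on $s$ and $d$. In lower bounds they may also depend on $c$ and $k$. They never depend on the graph or on $f$.

\item Let $s_0=\lceil s\rceil-1$. The class $\calH^s$ consists of the $f\in C^{s_0}([0,1]^d)$ such that $|\partial^\alpha f|\le1$ for $|\alpha|\le s_0$, and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|_1^{s-s_0}$ for $|\alpha|=s_0$. Such $f$ satisfy $|f(x)-f(y)|\le\|x-y\|_1^{s_1}$ with $s_1=\min\{s,1\}$. For integer $s$, $\calH^s$ contains the unit ball of $C^s([0,1]^d)$.

\item An edge $(u,v)$ has \emph{tail} $u$ and \emph{head} $v$. Every edge lies on a path from $\src$ to $\snk$, and a path is determined by its edge set. Hence $|V|\le W+1$ and
\begin{equation}\label{eq:basic}
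\max\{2W,2^D\}\le P\le3^W,\qquad P_a(v)\le P_a(\src),\qquad P_{a^p}(v)\le P_a(v)^p\quad(p\ge1).
\end{equation}
The value of $P_a$ at the source of $G^k$ is $a^{k-1}P_a(\src)^k$.

\item Networks may have vector inputs and outputs. A \emph{signal at $v$} is a linear function of $h_v$. A signal $y$ is \emph{carried} to the next vertex by the neurons $\sigma(y)$ and $\sigma(-y)$. Thus every graph implements the identity of $\R^r$ with $2r$ channels and parameters in $\{0,\pm1\}$.

\item We regard a bias as a weight leaving a constant input $1$. A \emph{route} is a directed path in the diagram of individual inputs, neurons, and outputs. The \emph{gain} of a network is the maximum, over routes with nonzero weights $a_1,a_2,\dots$, of $\prod_i\max\{1,|a_i|\}$.

\item Networks on $G$ and $H$ compose to a network on $GH$, by merging two affine maps. If the intermediate dimension is $r$, the new gain is at most $r+1$ times the product of the two gains. Networks on the same graph can be run in disjoint channels, and the gain is then the largest of their gains.

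\item A residual network has an affine input map, blocks $z\mapsto z+B\sigma(Az+b)+b'$, and an affine output map. The state is $z$, and the hidden width is the number of rows of $A$.

\item A convolutional network has feature vectors $h_\ell(p)$ at positions $p\in\N^+$, with $h_\ell(p)=0$ for $p\le0$. It starts from $h_0(p)=x_p$ for $1\le p\le d$ and $h_0(p)=0$ for $p>d$, and computes
\[
h_\ell(p)=\sigma\Big(b_\ell+\sum_{j=0}^{\kappa-1}A_{\ell,j}h_{\ell-1}(p-j)\Big).
\]
Its output is an affine function of the last feature vector at one fixed position.
\end{itemize}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:main} and \ref{thm:single}}\label{sec:upper}

We first build a network whose individual weights may be large but whose gain is controlled. The weights are then reduced by rescaling.

\begin{theorem}\label{thm:construct}
There exist $c_1,k_1\in\N^+$, depending only on $s$ and $d$, such that the following holds for every graph $G$ and every $f\in\calH^s$.
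\begin{enumerate}[(i)]
\item Some network on $G^{k_1}$ with $c_1$ channels and gain at most $P^{k_1}$ approximates $f$ uniformly on $[0,1]^d$ with error $\calO\big((W\log P)^{-s/d}\big)$.
\item Some network on $S^{k_1}GS^{k_1}$ with $c_1$ channels approximates $f$ uniformly on $[0,1]^d$ with error $\calO\big(\calC_2(G)^{-s/d}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Extra channels can be left unused and extra copies can implement the identity. So it suffices to treat one pair $(c,k)$, and part (ii) gives the upper bound in Theorem~\ref{thm:single}.

Let $\phi$ be the network in part (i). For a neuron $\nu$, let $g(\nu)\ge1$ be the largest of the products defining the gain, taken over routes ending at $\nu$. Set $g=1$ at the inputs and $g=P^{k_1}$ at the output. Replace each weight $a$ from $\mu$ to $\nu$ by $a\,g(\mu)/g(\nu)$, which lies in $[-1,1]$. Since $\sigma$ is positively homogeneous, this divides the value of $\nu$ by $g(\nu)$. Hence $P^{-k_1}\phi\in\NN_1(G^{k_1},c_1)$.

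Next we define an \emph{amplifier} on $G$. Its source holds $(\sigma(y),\sigma(y),\sigma(-y),\sigma(-y))$, and each edge matrix is block diagonal with two all-ones $2\times2$ blocks. The sink then holds $P$ times the source vector, so the amplifier outputs $Py$. Its parameters are in $\{0,\pm1\}$ and its input is scalar. Appending $k_1$ amplifiers therefore keeps all parameters in $[-1,1]$, and gives $\phi\in\NN_1(G^{2k_1},\max\{c_1,4\})$.
\end{proof}

\subsection{Optimality of Theorems~\ref{thm:main} and \ref{thm:single}}

Both lower bounds start from a standard family of functions. Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)^d$ and $\psi(0)=1$. Divide $[0,1]^d$ into $K^d$ equal cubes with centers $x_\beta$. For a small constant $a_0=a_0(s,d)>0$, all the functions
\[
a_0K^{-s}\sum_\beta\pm\,\psi\big(K(x-x_\beta)\big)
\]
lie in $\calH^s$, and in the unit ball of $C^s$ when $s$ is an integer. Suppose $\calE(\scrF)<a_0K^{-s}/2$. Then $\scrF$ realizes all $2^{K^d}$ sign patterns at the centers, by functions at mutual distance at least $a_0K^{-s}$. Recall that $\vcd(\scrF)$ is the largest number of points at which $\scrF$ realizes all sign patterns. As in \cite[Theorem~2.4]{LSYZ}, we obtain
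\begin{equation}\label{eq:vclower}
\calE(\scrF)\gtrsim\big(1+\vcd(\scrF)\big)^{-s/d}.
\end{equation}

The next lemma handles bounded parameters. It applies to any acyclic network with scalar output whose units apply $\sigma$ or the identity. Each weight is one of the parameters or a fixed number in $[-1,1]$, so weights may be shared.

\begin{lemma}\label{lem:count}
Let $\scrF$ be given by such a network with $w$ parameters ranging over $[-1,1]$. Let $Z\ge\max\{w,2\}$ be an upper bound for $\sum2^{\text{\rm length}}$, summed over all routes from an input (including the constant input) to the output. Then $\calE(\scrF)\gtrsim(w\log Z)^{-s/d}$.
\end{lemma}

\begin{proof}
Put $Z(\nu)=1$ at the inputs and $Z(\nu)=2\sum_{\mu\to\nu}Z(\mu)$ elsewhere. By induction, the value of $\nu$ is at most $Z(\nu)$ in modulus on $[0,1]^d$. Likewise, it changes by at most $\delta Z(\nu)$ when each parameter changes by at most $\delta$. At the output, $Z(\nu)\le Z$.

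If $\calE(\scrF)<a_0K^{-s}/2$, then $[-1,1]^w$ contains $2^{K^d}$ points at mutual $\ell^\infty$-distance at least $a_0K^{-s}/Z$. Thus $K^d\le w\log(1+2ZK^s/a_0)$. Take $K=\lceil(C'w\log Z)^{1/d}\rceil\le2C'Z^2$. The inequality fails when $C'$ is a large constant, which proves the lemma.
\end{proof}

For unrestricted parameters we use the following theorem, proved in Section~\ref{sec:vc}.

\begin{theorem}\label{thm:vc}
For every graph $G$, we have $\vcd\big(\NN(G,c)\big)\le C\,\calC_{2D}(G)$, where $C$ depends only on $c$ and $d$.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
A network on $G^k$ has $\calO(W)$ parameters. The sum over routes in Lemma~\ref{lem:count} is at most $2+4c(d+1)\sum_vP_{2c}(v)$, with vertices and paths taken in $G^k$. This is $P^{\calO(1)}$ by \eqref{eq:basic}, and the lower bound in \eqref{eq:main} follows.

Now apply Theorem~\ref{thm:vc} to $G^k$, which has $\calO(W)$ edges and depth $\calO(D)$. By \eqref{eq:basic}, each edge contributes $\calO(\log(2WP_{2D}(\src)))$. Since $P_{2D}(\src)\le D^DP$ and $2W\le P$, \eqref{eq:vclower} gives \eqref{eq:mainfree}.

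Finally, apply Theorem~\ref{thm:vc} to $S^kGS^k$. The two blocks add $\calO(1)$ to the length of a path and multiply the number of paths by at most $(2W)^{\calO(1)}$. So the edges of $G$ contribute $\calO(\calC_{2D}(G))$ in total. There are $\calO(W^{1/3})$ other edges. Each contributes $\calO(D\log(2W))$, because $P_{2D}(\src)\le(2D(W+1))^D$. Their total is therefore at most a constant times
\[
W^{1/3}D\log(2W)\lesssim W+D^2\lesssim\calC_2(G).
\]
The last step holds because every edge contributes at least $1$ to $\calC_2(G)$, and the $i$-th edge from the end of a longest path contributes at least $i$. By \eqref{eq:vclower}, this proves the lower bound in Theorem~\ref{thm:single}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:families}}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:count}. In the three cases, $w$ is $\calO(\rho N^2L)$, $\calO(NN'L)$, and $\calO(\kappa N^2L)$. Routes have length $\calO(L)$, and we may take $Z=(2N)^{\calO(L)}$, $(2N')^{\calO(L)}$, and $(\kappa N)^{\calO(L)}$. Indeed, in (i) a route contains at most one neuron of each layer, and in (ii) and (iii) a unit has $\calO(N')$ and $\calO(\kappa N)$ incoming weights. We turn to the upper bounds.

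\smallskip
(i) Let $G$ have $L$ layers of $N$ vertices between $\src$ and $\snk$, with each layer completely joined to the preceding $\rho$ of these layers. Then $W\gtrsim\rho N^2L$ and $P\ge(2N)^L$. Networks on $G^{k_0}$ belong to the stated class, so Theorem~\ref{thm:main} applies.

\smallskip
(ii) Let $G$ be fully connected with layer sizes $1,N,N',N,\dots,N',N,1$, where $N'$ occurs $L$ times. We call these $L$ layers \emph{wide} and all others \emph{narrow}. Then $W\log P\asymp NN'L^2\log(2N')$. Since $z+\sigma(-z)-\sigma(z)=0$, a residual block can cancel its shortcut using $\calO(N)$ extra hidden neurons. It then computes an arbitrary map $z\mapsto B\sigma(Az+b)+b'$. A network on $G^{k_0}$ is a composition of $\calO(L)$ such maps, if we use the narrow layers before and after activation as states.

\smallskip
(iii) Use the graph of (ii) with $N'=\kappa N$, and let $\phi\in\NN_1(G^{k_0},c_0)$ be the approximant. We may assume $|\phi|\le2$ on $[0,1]^d$, since otherwise $0$ is a better approximant. Multiply the first weight matrix and all biases by $P^{-k'}/8$. By the bound on values in Lemma~\ref{lem:count}, some $k'=\calO(1)$ makes the activations in each layer sum to at most $\frac12$, and the first weights at most $\frac1{2d}$ in modulus. Append $k'$ amplifiers. The layer sums in the amplifiers are nondecreasing and end at $|\phi|/4\le\frac12$. We thus have a network for $\phi/8$ in which all layer sums and biases have modulus at most $\frac12$.

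We simulate this network by convolutions. A narrow layer is held at one position $p$, with zeros elsewhere. An extra \emph{marker} channel equals $1$ at $p$ and $0$ elsewhere. There are three kinds of layer.
\begin{itemize}
\item From narrow to narrow, use only $A_{\ell,0}$, and obtain the biases from the marker.
\item From narrow to wide, place the $\kappa$ groups of neurons at $p,\dots,p+\kappa-1$. Group $j$ has its own matrix $A_{\ell,j}$, and its biases again come from the marker. Move the marker to $p'=p+\kappa-1$.
\item From wide to narrow, position $p'$ reads all groups with independent weights. To produce a bias $b$, use the shared bias $-\frac12$ and the marker weight $\frac12+b$. At every other position the input to $\sigma$ is at most $\frac12-\frac12=0$.
\end{itemize}
To start, create a constant channel and take its first difference, which gives a marker at position $1$. With $\calO(1)$ shifts, bring the marker and $x_1,\dots,x_d$ to position $d$. The first layer is then simulated as in the third item. At the end, $\calO(1)$ layers multiply the output by $8$. All parameters are in $[-1,1]$, and the final position does not depend on $f$.
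\end{proof}

\section{Proof of Theorem~\ref{thm:construct}}\label{sec:construct}

\subsection{Proof sketch of Theorem~\ref{thm:construct}}\label{sec:sketch}

The construction uses the graph as a read-only memory. It has three parts.
\begin{enumerate}[(i)]
\item Reduce the approximation of $f(x)$ to reading one word from a table, together with $\calO(1)$ case distinctions.
\item Show that any graph with $W$ edges can perform a case distinction with $W$ cases.
\item Store many words in one weight of an edge, and use the paths that follow the edge to discard the words preceding the requested one.
\end{enumerate}

Let $X\subseteq\R^r$ and $\Lambda\ge2$. A map $F:X\to\R^r$ is an \emph{$(n,\Lambda)$-switch} if there are at most $n$ disjoint intervals $I_j=(a_j,b_j)$, affine maps $T_j$, and a fixed coordinate $z_*$ of $z$ with the following properties. For each $z\in X$ there is a $j$ such that
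\[
a_j+\Lambda^{-1}\le z_*\le b_j-\Lambda^{-1}\qquad\text{and}\qquad F(z)=T_j(z).
\]
Moreover, the endpoints, the coefficients of the $T_j$, and the coordinates of points of $X$ have modulus at most $\Lambda$. We number the intervals from left to right and fill unused coordinates with zeros.

Once $n$ is fixed, we call a map \emph{short} if it is a composition of $\calO(1)$ many $(n,n^{\calO(1)})$-switches in dimension $\calO(1)$. For inputs of size $n^{\calO(1)}$, an affine map with coefficients of that size is short. So is a table indexed by $\{0,\dots,n-1\}$ with entries of that size. A short map can keep further coordinates unchanged for later use.

For $\lambda\in\N$, let $\calY_\lambda$ be the set of numbers in $[0,4^\lambda)$ with a finite base-$4$ expansion using only the digits $0$ and $1$. Digits after the point are allowed, and $\calY_\lambda\subseteq[0,4^\lambda/3)$. For $m\in\N$, let $\widehat m$ be the integer whose base-$4$ digits are the binary digits of $m$.

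\begin{lemma}\label{lem:arith}
Let $n\ge2$ be a power of $2$ and let $A=\calO(1)$ be a positive integer. The following maps are short:
\begin{enumerate}[(a)]
\item $y\mapsto\lfloor y\rfloor$, for $0<y<n^A$ with $\dist(y,\Z)\ge n^{-A}$;
\item the product of two integers in $[0,n^A)$, and the quotient and remainder of such an integer by a fixed integer in $[1,n^A]$;
\item the map sending $y\in\calY_0$ to the integer whose binary digits are the first $A\log n$ base-$4$ digits of $y$.
\end{enumerate}
In addition, for $R\ge1$ and $1\le\ell\le n^A$, the map $j\mapsto R^j$ on $\{0,\dots,\ell-1\}$ is a composition of $\calO(1)$ many $(n,n^{\calO(1)}R^{\ell-1})$-switches.
\end{lemma}

The next three propositions correspond to the three parts above.

\begin{proposition}\label{prop:reduce}
There is a positive integer $A=\calO(1)$ such that the following holds for every sufficiently large power $n$ of $2$, every integer $1\le M\le n^7$, and every $f\in\calH^s$. There exist
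\begin{itemize}
\item integers $\xi_0,\dots,\xi_{M-1}\in[0,n^A)$;
\item sets $X_0,\dots,X_{2d}\subseteq[0,1]^d$ such that each $x\in[0,1]^d$ lies in at least $d+1$ of them;
\item short maps $x\mapsto(i_\mu(x),r_\mu(x))\in\{0,\dots,M-1\}\times\N^d$ on $X_\mu$, and a short map $\Psi$,
\end{itemize}
such that, for $\mu=0,\dots,2d$,
\[
\big|\Psi(\xi_{i_\mu(x)},r_\mu(x))-f(x)\big|\lesssim(M\log n)^{-s/d}\qquad\text{for any }x\in X_\mu.
\]
\end{proposition}

\begin{proposition}\label{prop:switch}
Let $G$ be a graph with $W$ edges and let $r=\calO(1)$. Every $(W,\Lambda)$-switch on $X\subseteq\R^r$ agrees on $X$ with a network on $G$ with $\calO(1)$ channels and gain $\Lambda^{\calO(1)}$.
\end{proposition}

\begin{proposition}\label{prop:frac}
In the setting of Proposition~\ref{prop:switch}, list the edges as $e_1,\dots,e_W$ so that edges with a common tail are consecutive. Let $v_j$ be the head of $e_j$. Suppose that the switch $F=(F_1,\dots,F_r)$ satisfies
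\[
F_1(z)\in\calY_{\lfloor\log P_2(v_j)\rfloor}\qquad\text{whenever $z\in X$ and $z_*\in I_j$.}
\]
Then $(F_1-\lfloor F_1\rfloor,F_2,\dots,F_r)$ agrees on $X$ with a network on $G$ with $\calO(1)$ channels and gain $(\Lambda P)^{\calO(1)}$.
\end{proposition}

\subsection{Constructive proof}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
If $W$ is bounded, so are $W\log P$ and $\calC_2(G)$, and $\phi=0$ suffices. We therefore assume that $W$ is large in terms of $s$ and $d$.

\mystep{1}{Set up.}
List the edges of $G$ as in Proposition~\ref{prop:frac}, and take $A$ from Proposition~\ref{prop:reduce}. We choose a power $n$ of $2$ and put $b=A\log n$ and $R=4^b$. Edge $e_j$ will store $\ell_j$ words of $b$ bits, and $M=\sum_{j=1}^W\ell_j$.
\begin{itemize}
\item For part (i), take $W/2<n\le W$ and $\ell_j=\ell=1+\lfloor(\log P)/b\rfloor$. The \emph{host graph} is $G^2$, and $e_1,\dots,e_W$ are the edges of its first copy of $G$.
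\item For part (ii), take $W^{1/3}\le n<2W^{1/3}$, $\ell_j=1+\lfloor(\log P_2(v_j))/b\rfloor$, and $\ell=M$. The host graph is $G$.
\end{itemize}
In both cases $M\le3W^2\le n^7$ by \eqref{eq:basic}, and
\begin{equation}\label{eq:fits}
b(\ell_j-1)\le\lfloor\log P_2(v_j)\rfloor,\qquad\text{with $P_2$ computed in the host graph.}
\end{equation}
Since $1+\lfloor y\rfloor\ge(1+y)/2$ for $y\ge0$, and $b\gtrsim\log(2W)$, we also have
\begin{equation}\label{eq:bits}
M\log n\gtrsim W\log P\quad\text{in (i)},\qquad M\log n\gtrsim\calC_2(G)\quad\text{in (ii)}.
\end{equation}
Apply Proposition~\ref{prop:reduce} with these $n$ and $M$.

\mystep{2}{Store and read the words.}
Let $m_j=\ell_1+\dots+\ell_{j-1}$, and assign the addresses $m_j\le i<m_j+\ell_j$ to $e_j$. Define
\[
\omega_j=\sum_{p=0}^{\ell_j-1}\widehat{\xi}_{m_j+p}\,R^{-p-1}\in\calY_0.
\]
Given an address $i$, first compute $t=R^{\,i\bmod\ell}$ by Lemma~\ref{lem:arith}. Next apply the switch that tests $i$ against the intervals $I_j=(m_j-\frac12,m_j+\ell_j-\frac12)$ and, in case $j$, returns
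\[
y=\omega_jR^{-(m_j\bmod\ell)}\cdot t=\omega_jR^{\,i-m_j}.
\]
The second equality holds because $i$ and $m_j$ have the same quotient by $\ell$, in both cases.

We have $y\in\calY_{b(\ell_j-1)}$. By \eqref{eq:fits} and Proposition~\ref{prop:frac}, the host graph computes $y-\lfloor y\rfloor$ from $(i,t)$ and keeps any $\calO(1)$ further coordinates. The first $b$ base-$4$ digits of $y-\lfloor y\rfloor$ are the binary digits of $\xi_i$. So Lemma~\ref{lem:arith}(c) recovers $\xi_i$.

\mystep{3}{Estimate the approximation error.}
For each $\mu$, compose the map $(i_\mu,r_\mu)$, the procedure of Step~2, and $\Psi$. This gives a network $\phi_\mu$, defined on all of $\R^d$, with error $\calO((M\log n)^{-s/d})$ on $X_\mu$. Let $\phi$ be the median of $\phi_0,\dots,\phi_{2d}$. An interval that contains $d+1$ of $2d+1$ numbers contains their median. Hence $\phi$ has the same error bound on the whole cube, and \eqref{eq:bits} gives the stated estimates.

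\mystep{4}{Determine the size and gain of the network.}
Apart from the host graph, each $\phi_\mu$ consists of $\calO(1)$ switches with at most $n$ intervals. By Proposition~\ref{prop:switch}, each switch fits on one copy of $G$ in (i), and on one copy of $S$ in (ii). After padding with identity maps, the $2d+1$ networks run in parallel on the same graph. The median is a fixed expression in maxima and minima, hence a ReLU network of size $\calO(1)$. Each of its layers fits on one further copy: evaluate the layer at the source and carry the result to the sink.

In (i) we have $n\le P$ and $R^{\ell-1}\le P^2$. So every switch has $\Lambda=P^{\calO(1)}$, and the whole network has gain $P^{\calO(1)}$. Padding once more gives the required $c_1$ and $k_1$.
\end{proof}

\section{Proofs of Propositions in Section~\ref{sec:sketch}}\label{sec:props}

\subsection{Proof of Proposition~\ref{prop:reduce} for the reduction to one word}

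We begin with the arithmetic operations.

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
Let $y$ be as in (a) and $|p|\le n^A$. Start from the state $(y,p,a,u)$ with $a=u=0$. For $m=A-1,\dots,0$, test $y$ against the intervals $(in^m,(i+1)n^m)$, $0\le i<n$, and in case $i$ update
\[
y\leftarrow y-in^m,\qquad a\leftarrow a+in^m,\qquad u\leftarrow u+in^mp.
\]
Each update is affine and preserves $\dist(y,\Z)$. At the end, $a$ is the integer part of the original $y$, and $u=ap$. This proves (a). Taking $y=j+\frac12$ gives the product $jp$. Taking $y=(j+\frac12)/q$, with $A+1$ in place of $A$, gives the quotient of $j$ by $q$ and hence the remainder. This proves (b).

For $R^j$, take $y=j+\frac12$ and add a coordinate $t$, initially $1$, with the update $t\leftarrow R^{in^m}t$. Only cases with $in^m\le\ell-1$ occur, and we omit the others.

For (c), start from $a=0$ and repeat the following $A$ times. Test $y$ against the intervals $n^{-2}(\widehat\imath-\frac13,\widehat\imath+\frac23)$, $0\le i<n$, and in case $i$ set $(y,a)\leftarrow(n^2y-\widehat\imath,\ na+i)$. Each round reads $\log n$ digits with margin at least $n^{-2}/3$, and keeps $y$ in $\calY_0$.
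\end{proof}

We use the entropy estimate of Kolmogorov and Tikhomirov \cite{KT}: for $0<\eta\le1$, the class $\calH^s$ contains an $\eta$-net in the uniform norm with at most $2^{\calO(\eta^{-d/s})}$ elements.

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Put $\varepsilon=(M\log n)^{-s/d}\ge n^{-8s/d}$. Fix a positive integer $A_1$ with $A_1s_1\ge8s/d$, and set
\[
K=\lfloor M^{1/d}\rfloor,\qquad m=\lfloor n^{1/(2d)}\rfloor,\qquad Q=mn^{A_1}.
\]

\mystep{1}{Round the input.}
Let $y_{\mu,i}(x)=(KQ-1)x_i+\frac{2\mu+1}{4d+2}\in(0,KQ)$, and define
\[
X_\mu=\Big\{x\in[0,1]^d:\ \dist(y_{\mu,i}(x),\Z)\ge\tfrac1{4d+2}\text{ for }i=1,\dots,d\Big\}.
\]
The $2d+1$ shifts are $\frac1{2d+1}$-separated modulo $1$. So each coordinate of $x$ excludes at most one $\mu$, and $x$ lies in at least $d+1$ of the sets.

For $x\in X_\mu$, write $\lfloor y_{\mu,i}(x)\rfloor=\beta_iQ+r_i$ with $0\le\beta_i<K$ and $0\le r_i<Q$. Put $i_\mu(x)=\sum_i\beta_iK^{i-1}<M$ and $r_\mu(x)=r=(r_1,\dots,r_d)$. These maps are short by Lemma~\ref{lem:arith}. The point $x'=(\beta+r/Q)/K$ satisfies $\|x-x'\|_\infty\le2/Q$, so $|f(x)-f(x')|\lesssim\varepsilon$.

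\mystep{2}{Describe $f$ on each cube by one word.}
For $u\in[0,1]^d$, write
\[
f\Big(\frac{\beta+u}{K}\Big)=\sum_{|\alpha|\le s_0}t_{\beta,\alpha}u^\alpha+K^{-s}g_\beta(u),
\]
where the sum is the Taylor polynomial at $u=0$. Then $|t_{\beta,\alpha}|\le1$. The derivatives of $g_\beta$ up to order $s_0$ vanish at $0$, and those of order $s_0$ have H\"older constant at most $1$. Hence $g_\beta\in C_1\calH^s$ for some $C_1=\calO(1)$.

By the entropy estimate, there are $J\le\sqrt n$ functions $g^{(0)},\dots,g^{(J-1)}\in C_1\calH^s$ and indices $j(\beta)$ such that
\[
\|g_\beta-g^{(j(\beta))}\|_{L^\infty([0,1]^d)}\lesssim(\log n)^{-s/d}.
\]
Let $\tau_{\beta,\alpha}=\lfloor n^{A_1}(t_{\beta,\alpha}+1)\rfloor$. The word at the address of $\beta$ is the integer whose digits in base $n^{A_1+1}$ are $j(\beta)$ and the $\tau_{\beta,\alpha}$. It is less than $n^A$ for some $A=\calO(1)$. Unused addresses receive the word $0$.

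\mystep{3}{Decode the word.}
Given the word $\xi$ of $\beta$ and the vector $r$, define
\[
\Psi(\xi,r)=\sum_{|\alpha|\le s_0}\big(n^{-A_1}\tau_{\beta,\alpha}-1\big)\frac{r^\alpha}{Q^{|\alpha|}}+K^{-s}g^{(j(\beta))}\Big(\frac{\lfloor r/n^{A_1}\rfloor}{m}\Big).
\]
The digits of $\xi$, the integer products, and the entrywise quotient are short by Lemma~\ref{lem:arith}. The last term is read from a table with $Jm^d\le n$ entries. So $\Psi$ is short. The argument of $g^{(j(\beta))}$ is within $1/m$ of $r/Q$ in each coordinate. Therefore
\[
|\Psi(\xi,r)-f(x')|\lesssim n^{-A_1}+K^{-s}\big((\log n)^{-s/d}+m^{-s_1}\big)\lesssim\varepsilon.
\]
Together with Step~1, this proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:switch} for switches}

For $B>0$, a \emph{gate} consists of the four neurons in
\[
\Gamma_B(\alpha,\beta;p)=\sigma(B\alpha+p)-\sigma(B\alpha)-\sigma(B\beta+p)+\sigma(B\beta).
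\]
For a vector $p$ we use four separate neurons for each entry. Clearly $\Gamma_B(0,0;0)=0$. If $\beta<\alpha$ and $B\min\{|\alpha|,|\beta|\}\ge\|p\|_\infty$, then
\begin{equation}\label{eq:gate}
\Gamma_B(\alpha,\beta;p)=\begin{cases}p&\text{if }\beta<0<\alpha,\\0&\text{otherwise.}\end{cases}
\end{equation}
A gate uses one layer of activations, so it fits inside one vertex.

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
List the edges so that those with a common tail are consecutive, and assign $I_j$ to $e_j$. Edges without an interval are ignored in Steps~1 and 2, except for carrying $z$. Let $B=(r+1)\Lambda^3$. For $z\in X$, the number $z_*$ has distance at least $1/\Lambda$ from every endpoint. So \eqref{eq:gate} applies to each gate below whose arguments are not all zero.

\mystep{1}{Select the tail.}
Choose one incoming edge at each vertex other than $\src$, and carry $z$ along these edges. Then the neurons of every vertex can read $z$. For a vertex $u$, let $(a^u,b^u)$ be the smallest open interval containing the intervals assigned to its outgoing edges. Compute at $u$ the signal
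\[
Q_u=\Gamma_B\big(z_*-a^u,\ z_*-b^u;\ (1,z)\big).
\]
If no interval is assigned to an edge leaving $u$, put $Q_u=0$. By the ordering of the edges, the intervals $(a^u,b^u)$ are disjoint. Hence, when $z_*\in I_j$, we have $Q_u=(1,z)$ at the tail of $e_j$ and $Q_u=0$ at every other vertex.

\mystep{2}{Select the head.}
Let $L_j$ be the linear map with $L_j(1,z)=\big(z_*-a_j,\ z_*-b_j;\ (1,T_j(z))\big)$ for all $z\in\R^r$. Compute at each vertex $v$ the signal
\[
H_v=\Gamma_B\Big(\sum_{j:\,e_j=(u,v)}L_jQ_u\Big).
\]
Only one $Q_u$ is nonzero and there are no parallel edges. So the sum has at most one nonzero term. By \eqref{eq:gate}, when $z_*\in I_j$,
\begin{equation}\label{eq:selected}
H_v=(1,F(z))\ \text{ if $v$ is the head of $e_j$},\qquad H_v=0\ \text{ otherwise.}
\end{equation}

\mystep{3}{Collect the result.}
Choose one outgoing edge at each vertex other than $\snk$. These edges form a tree directed toward $\snk$. Each vertex $v$ passes on the sum of $H_v$ and the signals carried from its children. The sink thus obtains $\sum_vH_v=(1,F(z))$.

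Each vertex uses $\calO(r)$ neurons. A route with nonzero weights meets at most two gates, and the weights entering a gate are $\calO(\Lambda^4)$. All other weights are in $\{0,\pm1\}$. Hence the gain is $\Lambda^{\calO(1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frac} for bit extraction along paths}

We send the number $F_1(z)$ along one path to the sink. At each vertex its leading digits choose the next edge, and that edge subtracts them. The difficulty is that a vertex adds up the signals of all its predecessors, so two vertices on the chosen path could interfere. We prevent this by using only the edges of the transitive reduction, which retains enough paths.

\begin{proof}[Proof of Proposition~\ref{prop:frac}]
We keep the network of Proposition~\ref{prop:switch}. It provides $F_2,\dots,F_r$ and the signals \eqref{eq:selected}. We add $\calO(1)$ channels to it.

\mystep{1}{Remove shortcuts.}
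Call an edge $(v,u)$ a \emph{shortcut} if $G$ contains a longer path from $v$ to $u$. Let $G'$ consist of all other edges, and let $P'_a$ denote path counts in $G'$. A longest path between two vertices contains no shortcut. Hence every path of $G$ from $v$ to $\snk$ arises from a path $\gamma'$ of $G'$ by skipping vertices. It is determined by $\gamma'$ and by the subset that it keeps of the $|\gamma'|$ vertices after $v$. Summing over subsets gives
\begin{equation}\label{eq:hasse}
P_2(v)\le P'_3(v).
\end{equation}

\mystep{2}{Assign digit strings to edges.}
Put $\lambda(\snk)=0$. Working backward, let $2^{\lambda(v)}$ be the largest power of $2$ not exceeding $6\sum_{(v,u)\in G'}2^{\lambda(u)}$. Rounding loses at most a factor $2$. So induction, \eqref{eq:hasse}, and \eqref{eq:basic} give
\begin{equation}\label{eq:labels}
P_2(v)\le P'_3(v)\le2^{\lambda(v)}\le P'_6(v)\le P^3.
\end{equation}

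Give each edge $e=(v,u)$ of $G'$ six \emph{ports} $(e,1),\dots,(e,6)$, each of size $2^{\lambda(u)}$. List the ports leaving $v$ in order of nonincreasing size. The \emph{offset} $m$ of a port is the sum of the sizes before it. Both $m$ and $2^{\lambda(v)}$ are multiples of the size of that port. Hence the partial sums cannot jump over $2^{\lambda(v)}$, and one of them equals it. Keep the ports up to that point and discard the rest. The intervals $[m,m+2^{\lambda(u)})$ of the kept ports partition $[0,2^{\lambda(v)})$.

Let $v\ne\snk$ and $y\in\calY_{\lambda(v)}$. For a kept port from $v$ to $u$ with offset $m$, the integer $\widehat m$ is a multiple of $4^{\lambda(u)}$. Therefore
\begin{equation}\label{eq:margin}
p:=4^{-\lambda(u)}(y-\widehat m)\in\Z+[0,\tfrac13).
\end{equation}
We have $\lfloor p\rfloor=0$ exactly when the base-$4$ digits of $\lfloor y\rfloor$, read in binary, give a number in $[m,m+2^{\lambda(u)})$. This happens for exactly one port, which we say is \emph{chosen} by $y$. For that port, $y-\widehat m\in\calY_{\lambda(u)}$.

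Now let $z\in X$ and $z_*\in I_j$. Put $u_0=v_j$ and $y_0=F_1(z)$, so that $y_0\in\calY_{\lambda(u_0)}$ by \eqref{eq:labels}. As long as $u_i\ne\snk$, follow the port chosen by $y_i$ to its head $u_{i+1}$, and put $y_{i+1}=y_i-\widehat m$. We call the resulting path in $G'$ the \emph{run}. Only integers are subtracted, and the last number lies in $\calY_0$. So the last number is $y_0-\lfloor y_0\rfloor$.

\mystep{3}{Implement the run.}
We define signals $Y_v=(\tau_v,\eta_v)$ in topological order. For a kept port $(e,i)$ with $e=(v,u)$ and offset $m$, put
\[
p_{e,i}=4^{\lambda(v)-\lambda(u)}\eta_v-4^{-\lambda(u)}\widehat m\,\tau_v,\qquad
L_{e,i}Y_v=\big(p_{e,i}+\tfrac13\tau_v,\ p_{e,i}-\tfrac23\tau_v;\ (\tau_v,p_{e,i})\big).
\]
Both are linear in $Y_v$. Let $H_u^0$ and $H_u^1$ be the first two entries of $H_u$, and define
\[
Y_u=\big(H_u^0,\ 4^{-\lambda(u)}H_u^1\big)+\sum_{i=1}^6\Gamma_3\Big(\sum_{e=(v,u):\ (e,i)\text{ kept}}L_{e,i}Y_v\Big).
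\]
We claim that
\begin{equation}\label{eq:run}
Y_{u_i}=(1,4^{-\lambda(u_i)}y_i)\ \text{ along the run},\qquad Y_u=0\ \text{ for $u$ off the run.}
\end{equation}

Assume this for all vertices before $u$. At most one predecessor of $u$ in $G'$ lies on the run. Indeed, if $u_i$ and $u_{i'}$ were both predecessors with $i<i'$, then $(u_i,u)$ would be a shortcut.

If no predecessor lies on the run, all gates at $u$ return $0$. Then either $u=u_0$ or $u$ is off the run, and \eqref{eq:selected} gives the claim.

Otherwise let $u_i$ be the unique such predecessor. Then $u\ne u_0$ by acyclicity, so $H_u=0$. Moreover, $u$ is on the run if and only if $u=u_{i+1}$. Each gate at $u$ receives either zero or the arguments $(p+\frac13,p-\frac23;(1,p))$ of one port leaving $u_i$, with $p$ as in \eqref{eq:margin} for $y=y_i$. Both $p+\frac13$ and $p-\frac23$ have modulus at least $\frac13$, and hence at least $\frac13\max\{1,|p|\}$. By \eqref{eq:gate}, the gate returns $(1,p)$ if its port is chosen, and $0$ otherwise. This proves \eqref{eq:run}. In particular, $\eta_\snk=F_1(z)-\lfloor F_1(z)\rfloor$.

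\mystep{4}{Estimate the gain.}
The signals $\tau_v$ and $\eta_v$ involve disjoint sets of neurons, with coefficients of modulus at most $1$. Since $\widehat m<4^{\lambda(v)}/3$, every new weight on an edge $(v,u)$ has modulus at most $4^{1+\lambda(v)-\lambda(u)}$. These bounds are at least $1$, and the differences of $\lambda$ telescope along a path of $G'$. By \eqref{eq:labels}, their product is at most $4^DP^6\le P^8$. The new neurons do not feed back into the network of Proposition~\ref{prop:switch}. So the gain is at most $\Lambda^{\calO(1)}P^8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:vc}}\label{sec:vc}

The usual argument \cite{BMM,BHLM} subdivides the parameter space by every neuron of every layer, on every sample. This costs a factor $\log W$ per layer even when the graph is sparse. We instead follow only small sets of neurons whose inputs vanish simultaneously, together with their ancestors. A weight function built from path counts controls how many ancestors there are.

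We use Milnor's theorem \cite{Milnor}: the common zero set in $\R^w$ of polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{w-1}\le(2\Delta)^w$ connected components.

\subsection{Weights and sign patterns}

The \emph{units} are the $c|V|$ neurons and the output. Let $U$ be their number, and let $w$ be the number of parameters. Write $\mu\prec\nu$ if a route of positive length leads from $\mu$ to $\nu$. Put $\Delta=D+2$, and define
\[
\pi(\nu)=\sum_{\nu=\nu_0\prec\nu_1\prec\dots\prec\nu_r=\text{output}}\Delta^r,\qquad
q(\nu)=\frac1{U\pi(\nu)}+\Delta\sum_{\mu\prec\nu}q(\mu).
\]
Unrolling the recursion gives $q(\text{output})=\sum_\nu\pi(\nu)/(U\pi(\nu))=1$. Consequently,
\begin{equation}\label{eq:q}
\frac1{U\pi(\nu)}\le q(\nu)\le1,\qquad\sum_{\mu\prec\nu}q(\mu)\le\frac{q(\nu)}\Delta,\qquad\sum_\nu q(\nu)\le2.
\end{equation}

For $j\ge0$, let $\calU_j=\{\nu:q(\nu)\le\Delta^{-j}\}$, and let $w_j$ be the number of parameters entering the units of $\calU_j$. If $\mu\prec\nu\in\calU_j$, then $\mu\in\calU_{j+1}$. So the units of $\calU_j$ depend only on these $w_j$ parameters. Also $w_0=w$, and $\calU_j$ is empty for large $j$.

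\begin{lemma}\label{lem:levels}
We have $\sum_{j\ge0}w_j\log\Delta\lesssim\calC_{2D}(G)$.
\end{lemma}

\begin{proof}
By \eqref{eq:q}, a parameter entering $\nu$ contributes at most $\log(\Delta U\pi(\nu))$ to the left side. Let $\nu$ be a neuron at $v$. Every chain from $\nu$ to the output lies in a route, so
\[
\pi(\nu)\le(1+\Delta)P_{c(1+\Delta)}(v).
\]
By \eqref{eq:basic}, the contribution is $\calO(\log(2WP_{2D}(v)))$. A vertex $v\ne\src$ has $\calO(1)$ parameters per incoming edge, so these vertices contribute $\calO(\calC_{2D}(G))$. The source and the output have $\calO(1)$ parameters. They obey the same bound, because $P_{2D}(\src)\le2DW\max_{(\src,v)\in E}P_{2D}(v)$.
\end{proof}

Suppose that $\NN(G,c)$ realizes all sign patterns at $x_1,\dots,x_m$. Choose $2^m$ parameter vectors realizing them. After a small change of the output bias, all the outputs concerned are nonzero.

A \emph{site} is a pair $\tau=(\nu,i)$ of a unit and a sample index. Put $q(\tau)=q(\nu)$, and say that $\tau$ has \emph{level} $j$ if $\nu\in\calU_j$; thus the levels are nested. Sites with the same sample index inherit the order $\prec$. For a set $T$ of sites, let $T^\prec$ be the set of sites that strictly precede some element of $T$.

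Perturb the computation by adding a constant $\delta_\tau$ to the input of each site $\tau$. Let $z_\tau(\theta)$ be the resulting input at $\tau$, a continuous function of the parameter vector $\theta\in\R^w$. Put
\[
\calZ(T)=\{\theta\in\R^w:z_\tau(\theta)=0\text{ for all }\tau\in T\}.
\]
We choose the constants so that:
\begin{enumerate}[(a)]
\item at the $2^m$ chosen vectors, no $z_\tau$ vanishes and the output signs are unchanged;
\item $\calZ(T)=\emptyset$ whenever $T$ consists of more than $w_j$ sites of level $j$.
\end{enumerate}
Almost every small $\delta$ has these properties. For (a), note that for fixed $\theta$ the equation $z_\tau(\theta)=0$ determines $\delta_\tau$ from the other constants. For (b), fix the constants outside $T$. On $\calZ(T)$ the sites of $T$ have value $0$, so the equations express $(\delta_\tau)_{\tau\in T}$ as a locally Lipschitz function of $w_j$ parameters. Its image is a null set in $\R^{|T|}$, and Fubini's theorem applies.

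Call a connected component of $\calZ(T)$ \emph{clean} if no $z_\tau$ with $\tau\in T^\prec\setminus T$ vanishes anywhere on it. Let $\beta(T)$ be the number of clean components. In particular, $\beta(\emptyset)=1$.

\begin{lemma}\label{lem:signs}
Let $T_1\subseteq\Sigma$ be sets of sites with $\Sigma^\prec\subseteq\Sigma$. The number of vectors in $\{\pm1\}^{\Sigma\setminus T_1}$ that occur as signs of $(z_\tau)_{\tau\in\Sigma\setminus T_1}$ on $\calZ(T_1)$ is at most
\[
\sum_{T'\subseteq\Sigma\setminus T_1}2^{|T'|}\beta(T_1\cup T').
\]
\end{lemma}

\begin{proof}
Let $\chi$ be such a vector, and consider the nonempty closed set
\[
Y=\{\theta\in\calZ(T_1):\chi_\tau z_\tau(\theta)\ge0\text{ for all }\tau\in\Sigma\setminus T_1\}.
\]
Choose $\theta^*\in Y$ for which $T'=\{\tau\in\Sigma\setminus T_1:z_\tau(\theta^*)=0\}$ is maximal under inclusion. Let $\Omega$ be the component of $\calZ(T_1\cup T')$ containing $\theta^*$. By maximality, $\chi_\tau z_\tau>0$ on $\Omega\cap Y$ for every $\tau\in\Sigma\setminus(T_1\cup T')$. Hence $\Omega\cap Y$ is both open and closed in $\Omega$, and so equals $\Omega$. It follows that $\Omega$ is clean and determines $\chi$ outside $T'$. Thus $\chi$ is determined by $T'$, $\Omega$, and its $|T'|$ remaining signs.
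\end{proof}

\subsection{Counting clean components}

\begin{lemma}\label{lem:clean}
Let $B_j=\prod_{i\ge j}(2e^2\Delta^2)^{w_i}$. For every set $T$ of sites of level $j$,
\[
\beta(T)\le B_j\prod_{\tau\in T}\Delta^jq(\tau).
\]
\end{lemma}

\begin{proof}
We use downward induction on $j$. For large $j$, only $T=\emptyset$ occurs and both sides equal $1$. For the inductive step, we may assume $|T|\le w_j$ by (b).

Let $T_1$ consist of the sites of $T$ that have level $j+1$, and put $\Sigma=T^\prec\cup T_1$. All sites of $\Sigma$ have level $j+1$. Moreover, $\Sigma^\prec\subseteq\Sigma$ and $\Sigma\setminus T_1=T^\prec\setminus T$.

On a clean component $\Omega$ of $\calZ(T)$, the signs on $T^\prec\setminus T$ form a constant vector $\chi$. Fix $\chi$. Replace $\sigma$ by the identity at the sites where $\chi_\tau=1$, and by zero at all other sites of $T\cup T^\prec$. The inputs to the sites of $T\cup T^\prec$ become polynomials $p_\tau$ of degree at most $\Delta$ in $w_j$ of the parameters. Put
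\[
\mathcal V=\{p_\tau=0\text{ for }\tau\in T\},\qquad\mathcal W=\{\chi_\tau p_\tau>0\text{ for }\tau\in T^\prec\setminus T\}.
\]
By induction along $\prec$, the set $\mathcal V\cap\mathcal W$ is exactly the part of $\calZ(T)$ on which the signs equal $\chi$. So $\Omega$ is a component of $\mathcal V\cap\mathcal W$. This semialgebraic set has finitely many components and is open in $\mathcal V$. Hence $\Omega$ is open in $\mathcal V$. It is also closed, being a component of the closed set $\calZ(T)$. Therefore $\Omega$ is a component of $\mathcal V$.

By Milnor's theorem, each $\chi$ belongs to at most $(2\Delta)^{w_j}$ clean components. Since $\chi$ occurs on $\calZ(T_1)$, Lemma~\ref{lem:signs} and the induction hypothesis give
\begin{align*}
\beta(T)&\le(2\Delta)^{w_j}\sum_{T'\subseteq T^\prec\setminus T}2^{|T'|}\beta(T_1\cup T')\\
&\le(2\Delta)^{w_j}B_{j+1}\prod_{\tau\in T_1}\Delta^{j+1}q(\tau)\prod_{\tau\in T^\prec}\big(1+2\Delta^{j+1}q(\tau)\big).
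\end{align*}
For $\tau\in T\setminus T_1$ we have $\Delta^{j+1}q(\tau)>1$. So the first product is at most $\Delta^{|T|}\prod_{\tau\in T}\Delta^jq(\tau)$. By \eqref{eq:q}, $\sum_{\tau\in T^\prec}q(\tau)\le|T|\Delta^{-j-1}$. So the second product is at most $e^{2|T|}$. Since $|T|\le w_j$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Apply Lemma~\ref{lem:signs} with $T_1=\emptyset$ and $\Sigma$ the set of all sites. By (a), at least $2^m$ sign vectors occur. By \eqref{eq:q}, $\sum_\tau q(\tau)\le2m$. Using (b) and Lemma~\ref{lem:clean} with $j=0$, we obtain
\[
2^m\le B_0\sum_{|T|\le w}\ \prod_{\tau\in T}2q(\tau)\le B_0\sum_{r=0}^w\frac{(4m)^r}{r!}\le B_0\,8^we^{m/2}.
\]
Since $\sqrt e<2$, this gives $m\lesssim w+\log B_0\lesssim\sum_jw_j\log\Delta$. Lemma~\ref{lem:levels} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We have shown that, with a constant number of channels and copies, ReLU networks with bounded parameters on any graph approximate $s$-smooth functions with an error of exact order $(W\log P)^{-s/d}$. The edges determine how many numbers can be stored, and the paths determine how many digits of each number can be read. The known rate in terms of width and depth is one case of this formula. The rates for skip connections, block pruning, residual blocks, and convolutions follow from it as well.

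Two questions remain. One is whether unrestricted parameters can improve the order of the error when $D\log D$ is much larger than $\log P$. The other is whether a similar formula holds for general patterns of weight sharing, such as those of recurrent networks.

\begin{thebibliography}{99}\small

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10:2159--2173, 1998.

\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)}, 17:277--364, 1961.

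\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021. arXiv:2001.03040.

\bibitem{Milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{Nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{OS} K.~Oono and T.~Suzuki. Approximation and non-parametric estimation of ResNet-type convolutional neural networks. In \emph{Proc. ICML}, 2019.

\bibitem{OB} W.~Ou and H.~B\"olcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

\bibitem{SYZ19} Z.~Shen, H.~Yang, and S.~Zhang. Nonlinear approximation via compositions. \emph{Neural Networks}, 119:74--84, 2019.

\bibitem{SYZ22} Z.~Shen, H.~Yang, and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157:101--135, 2022.

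\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24(357):1--52, 2023.

\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50:132--150, 1995.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{Yang} Y.~Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2025.

\bibitem{Y17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{Y18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Proc. COLT}, 2018.

\bibitem{YZ} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Proc. NeurIPS}, 2020.

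\bibitem{Zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.}, 48:787--794, 2020.

\end{thebibliography}
\end{document}
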